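\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\J}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\1}{\mathbf 1}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bPsi}{\overline\Psi}

\title{Fully Online PL-SGD with Heavy-Tailed Markovian Noise:\\
Sharp Exponents and the Price of Immediate Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
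\maketitle

\begin{abstract}
Sarkar, Chakrabartty and Aggarwal showed that a clipped block method minimizes a smooth
Polyak--\L{}ojasiewicz (PL) objective to error $\widetilde O((\tau/T)^{\vartheta})$,
$\vartheta=2(p-1)/p$, from $T$ Markovian gradients with mixing time $\tau$ and a finite
stationary $p$-th moment. They asked whether a method that updates after every sample can do the
same. We determine, up to logarithms, the dimension-free uniform-in-time minimax rate of all
rules $x_{k+1}=x_k-\Psi(G_k,\omega_k)$, where $\Psi$ is an arbitrary randomized map. Under their
assumptions, every deterministic rule has constant worst-case error, and the best randomized rule
has rate $(\tau/T)^{2(p-1)/(3p-2)}$. For finite variance this is $\sqrt{\tau/T}$ in place of
$\tau/T$.

We then find how much regularity removes the loss. If the Lipschitz modulus of the oracle has a
stationary $q$-th moment, $q\in[0,1]$, the effective sample size $T/\tau$ is raised to the power
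$q$ for deterministic rules and to the power $(p+q(p-1))/(3p-2-q(p-1))$ for randomized ones. Thus
a first moment is the exact threshold for the block rate, and at the threshold ordinary clipped SGD
attains it. The deterministic lower bound extends to a class of methods with schedules and memory.
\end{abstract}

\section{Introduction}

With independent samples, the usual response to heavy-tailed gradient noise is to pass each
gradient through a nonlinearity and take a step:
\begin{equation}\label{eq:rule}
   x_{k+1}=x_k-\Psi(G_k,\omega_k).
\end{equation}
Here $G_k$ is the gradient observed at $x_k$ and $\omega_k$ is a fresh random seed. Clipping,
normalization, sign updates, quantization, noise injection and random skipping all have this form.
Under a $p$-th moment bound, clipping gives the error exponent $\vartheta=2(p-1)/p$ on strongly
convex and PL objectives \cite{zhang,sadiev}.

Sarkar, Chakrabartty and Aggarwal \cite{sca} studied gradients sampled along a Markov chain with
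mixing time $\tau$. For light-tailed Lipschitz oracles they proved that ordinary SGD has error
$\widetilde O(\tau/T)$. For heavy tails they proved the rate
$\widetilde\Theta((\tau/T)^\vartheta)$, up to a dimension factor, using a method that freezes the
iterate over long blocks. The first open problem in their conclusion is whether a fully online
robust method can keep this rate under minimal assumptions.

We show that no rule of the form \eqref{eq:rule} keeps it, and we compute the loss. The answer
depends on one parameter. Let $\Lambda(z)$ be the Lipschitz modulus of the oracle in state $z$, and
suppose that $\Lambda$ has a stationary $q$-th moment. The value $q=0$ imposes nothing and gives
the heavy-tailed model of \cite{sca}. The optimal errors are
\begin{equation}\label{eq:beta}
 \widetilde\Theta\Big(\Big(\frac\tau T\Big)^{q\vartheta}\Big)\ \text{(deterministic)},\qquad
 \widetilde\Theta\Big(\Big(\frac\tau T\Big)^{\beta\vartheta}\Big)\ \text{(randomized)},\qquad
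 \beta:=\frac{p+q(p-1)}{3p-2-q(p-1)} .
\end{equation}
For $q<1$ we have $q<\beta<1$, and at $q=1$ both exponents equal $\vartheta$. The lower bounds use
convex quadratic objectives and hold already for $\tau=2$.

\subsection{Technical challenge and proof novelty}

\paragraph{The limitation of mean-estimation reductions.}
The lower bound in \cite{sca} compares two oracles that no algorithm can tell apart. Such a
comparison cannot give more than $(\tau/T)^\vartheta$, since that rate is attainable. We need two
oracles that a patient algorithm can distinguish but a rule of the form \eqref{eq:rule} cannot.
The map $\Psi$ need not be continuous, symmetric or bounded, and need not point downhill.

\paragraph{Our approach: writing to and reading from the iterate.}
The chain holds a random coordinate $J$ for about $\tau$ steps. During the first half of this
period the oracle returns mean-zero noise along $e_J$. If the rule reacts, it leaves a mark in
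$x_J$. Afterwards the oracle looks for the mark and, on finding it, returns outliers along the
coordinate that matters. At a \emph{fixed} query point a random coordinate is almost never marked,
so the stationary assumptions hold. Along the trajectory, the outliers arrive often enough to
imitate a second instance with a different minimizer. Two auxiliary instances show that every
accurate rule does leave a mark. They force its steps to be short, and force its response to have
a mean that is large compared with its second moment.

The following heuristic explains the exponent at $q=0$. To locate the minimizer within $\eps$, a
rule must react to about $\eps^{-2}$ samples. Each reaction exposes the next $\tau$ samples, so a
fraction $\gamma\approx\tau/(\eps^2T)$ is exposed. Outliers of this frequency can shift a mean by
$\gamma^{(p-1)/p}$. Equating the shift with $\eps$ gives $\eps^2=(\tau/T)^{2(p-1)/(3p-2)}$.

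\paragraph{A matching rule.}
The optimal randomized rule keeps a clipped gradient with probability proportional to the
$(2-p)$-th power of its norm, and reweights it. The difficulty in its analysis is that a reaction
can provoke outliers, which provoke further reactions. We control this cascade through a
self-bounding inequality for the number of exposed samples.

\subsection{Contributions}
\begin{enumerate}[itemsep=1pt]
\item We prove high-probability upper bounds with the exponents \eqref{eq:beta} and no explicit
dimension factor (Theorem~\ref{thm:upper}). In particular, clipped SGD attains the block rate when
$\Lambda$ is integrable. With no assumption on $\Lambda$, it does so if it queries an iterate that
is $O(\tau\log T)$ steps old.
\item We prove matching lower bounds against every measurable rule, for all $p\in(1,2]$ and
$q\in[0,1)$ (Theorem~\ref{thm:lower}). This is our main result.
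\item We extend the deterministic lower bound to methods with schedules and memory that react
promptly to their samples (Theorem~\ref{thm:memory}). At $q=0$ this covers clipped SGD with any
positive schedule, momentum and Adam, with any choice of output.
\end{enumerate}

\section{Related work}

Table~\ref{tab} places our exponents next to those of \cite{sca}.

\begin{table}[h]
\centering\small
\caption{Exponent $e$ in the error $(\tau/T)^e$ for PL objectives under a stationary $p$-th
moment. Each exponent is tight for its row, up to logarithmic factors in the error. The first row
carries a factor $d$.}\label{tab}
\begin{tabular}{@{}llccc@{}}
\toprule
Method & Work & $q=0$ & $0<q<1$ & $q=1$\\
\midrule
Clipped blocks & \cite{sca} & $\vartheta$ & $\vartheta$ & $\vartheta$\\
Clipped SGD with stale queries & here; lower bound in \cite{sca} & $\vartheta$ & $\vartheta$ & $\vartheta$\\
Best deterministic rule \eqref{eq:rule} & here & $0$ & $q\vartheta$ & $\vartheta$\\
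Best randomized rule \eqref{eq:rule} & here & $\frac{2(p-1)}{3p-2}$ & $\beta\vartheta$ & $\vartheta$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Closest PL-SGD comparison.}
We take the model, the sticky chain and the lag-blocking argument from \cite{sca}, which sharpened
the light-tailed bound of Kar et al.\ \cite{kar}. The idea of comparing with a lagged iterate is
older \cite{duchi}. Theorem~4 of \cite{sca} states that every algorithm has error
$\Omega((\tau/T)^\vartheta)$ with constant probability on some one-dimensional quadratic instance
with mixing time $O(\tau)$ and moment scale $O(1)$. That instance has additive noise, so it
supplies the lower bound at $q=1$.

\paragraph{Other Markovian first-order methods.}
Nagaraj et al.\ \cite{nagaraj} showed that constant-step SGD is biased for least squares with
Markovian data and that dropping data repairs it. Their lower bound concerns one linear update,
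whereas ours covers all maps $\Psi$. An, Liao and Ma \cite{an} give upper bounds for subsampling
and minibatching under local gradient domination. Biyikoglu and Srikant \cite{biyikoglu} allow a
state-dependent Lipschitz coefficient and prove expectation bounds under second-moment conditions.

\paragraph{Heavy-tailed regimes.}
General nonlinear updates with independent noise are analyzed in \cite{armacki}. Peng, Tang and Jia
\cite{peng} prove last-iterate lower bounds for gradient-only rules, where the loss comes from an
unknown horizon; our rules know the horizon. Ou and Wang \cite{ou} settle the high-dimensional
complexity of PL optimization with conditionally unbiased heavy-tailed gradients. With Markovian
data, Agrawal, Maguluri and Zubeldia \cite{agrawal} study the tails of stochastic approximation,
and \cite{tyurin} contains an accelerated convex method that skips samples. We know of no earlier
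minimax bound that separates the rules \eqref{eq:rule} from block methods.

\paragraph{Borrowed ideas.}
Making a gradient method record its data in spare coordinates is a device from generalization
lower bounds \cite{amir,schliserman}, and is related to attacks in adaptive data analysis
\cite{hardt}. Those arguments exploit reuse of a dataset. Here each sample is used once, and the
persistence of the chain takes the place of reuse. Sampling with reweighting is standard
\cite{zhao}; we use it to limit feedback from the iterate to the oracle.

\section{Problem formulation and assumptions}

Let $f:\R^d\to\R$ be bounded below and put $\Delta(x)=f(x)-\inf f$. The starting point $x_0$ is
deterministic, and $\Delta_0$ is a known upper bound on $\Delta(x_0)$. A query at $x$ at time $k$
returns $G_k=\G(x,Z_k,U_k)$. The first three assumptions are the heavy-tailed model of \cite{sca}
under geometric mixing.

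\begin{assumption}[Objective]\label{a:f}
The gradient of $f$ is $L$-Lipschitz and $\|\nabla f(x)\|^2\ge2\mu\Delta(x)$ for all $x$, where
$0<\mu\le L$. We write $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}[Exogenous chain]\label{a:z}
The chain $(Z_k)$ is time-homogeneous, with kernel $P$, invariant law $\pi$ and any initial law.
For an integer $\tau\ge1$ and all $m\ge0$,
$\sup_z\|P^m(z,\cdot)-\pi\|_{\rm TV}\le2^{-\lfloor m/\tau\rfloor}$. The sequences $(U_k)$ and
$(\omega_k)$ are i.i.d., and are independent of each other and of the chain.
\end{assumption}

\begin{assumption}[Stationary finite moment]\label{a:p}
For some $p\in(1,2]$ and $\sigma_p\ge1$, every $x$, and $Z\sim\pi$,
\[
 \E\,\G(x,Z,U)=\nabla f(x),\qquad
 \big(\E\|\G(x,Z,U)-\nabla f(x)\|^p\big)^{1/p}\le\sigma_p\big(1+\|\nabla f(x)\|+\sqrt{\Delta(x)}\big).
\]
\end{assumption}

Write $W_1(Y,Y')$ for the infimum of $\E\|Y-Y'\|$ over couplings of the laws of $Y$ and $Y'$.

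\begin{assumption}[Moment of the modulus]\label{a:q}
For some $q\in[0,1]$, $M\ge1$ and measurable $\Lambda$ with values in $[0,\infty]$,
\[
 W_1\big(\G(x,z,U),\G(y,z,U)\big)\le\Lambda(z)\|x-y\|\quad\text{for all }x,y,z,\qquad
 \int(\Lambda/L)^q\,d\pi\le M .
\]
\end{assumption}

\begin{remark}[Scope of the modulus condition]
We use the conventions $\infty^0=1$ and $\infty\cdot0=0$, so at $q=0$ every oracle qualifies. The
Lipschitz constant of $\G(\cdot,z,U)$, averaged over $U$, is a valid $\Lambda(z)$. For least squares
with feature vector $a$ one may take $\Lambda=\|a\|^2$, so $q=1$ asks only that the features have a
finite second moment. A moment of order $q>1$ implies the case $q=1$.
\end{remark}

\begin{definition}[Online rule]
An \emph{online rule} is a measurable map $\Psi$, run as in \eqref{eq:rule} with
$G_k=\G(x_k,Z_k,U_k)$. It may depend on $T$, $d$, the confidence level and all constants in the
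assumptions. It is \emph{deterministic} if it ignores $\omega_k$.
\end{definition}

\begin{remark}[Role of the restriction]
An online rule has neither a clock nor a buffer. Some restriction of this kind is necessary. A
clock permits thinning the chain, and a buffer permits method (c) below.
\end{remark}

\section{Sharp upper and lower bounds}

\subsection{Upper bound for three clipped methods}

Fix $T\ge2$, $\delta\in(0,1)$ and an integer $1\le H\le T$. Set
\[
 m=\tau\lceil\log_2T\rceil,\qquad \ell=\log\frac{7T^3}\delta,\qquad n_H=\frac H{m\ell},\qquad
 \alpha=\frac1{4LH},
\]
\[
 R=4\Delta_0+4,\qquad \sigma=2\sigma_p\big(1+\sqrt{2LR}+\sqrt R\big).
\]
Each method has a parameter $s$, uses the level $\lambda=\sigma s^{-1/p}$ in
$\clip(v)=v\min\{1,\lambda/\|v\|\}$, and updates $x_{k+1}=x_k-\alpha\widehat G_k$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \emph{Clipped SGD}, for $q>0$. Take $s=Mn_H^{-q}$ and $\widehat G_k=\clip(G_k)$.
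\item \emph{Sampled clipped SGD.} Take $s=(16M/n_H)^\beta$ and
\[
 t_k=\min\{1,\|G_k\|/\lambda\},\qquad \rho_k=\frac{t_k^{2-p}}{m\,n_H\,s},\qquad
 B_k\sim{\rm Bernoulli}(\rho_k),\qquad \widehat G_k=\frac{B_k}{\rho_k}\clip(G_k),
\]
with $\widehat G_k=0$ if $G_k=0$.
\item \emph{Clipped SGD with stale queries.} Take $s=1/n_H$, query at $x_{\max\{k-m,0\}}$, and set
$\widehat G_k=\clip(G_k)$.
\end{enumerate}
Methods (a) and (b) are online rules. Method (c) stores $m$ past iterates.

\begin{theorem}[High-probability upper bound]\label{thm:upper}
Let Assumptions~\ref{a:f}--\ref{a:q} hold and run one of (a), (b), (c). Suppose that $s\le1$ and
$15000\,\sigma^2s^\vartheta\le4\mu$. With probability at least $1-\delta$, for all $k\le T$,
\[
 \Delta(x_k)\le4\Delta_0\exp\Big(-\frac{\lfloor k/H\rfloor}{6\kappa}\Big)
 +\frac{15000\,\sigma^2s^\vartheta}\mu .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

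\begin{corollary}[Transition-budget rates]\label{cor:upper}
Take $H=\lfloor T/(2\lceil6\kappa\log T\rceil)\rfloor$ in Theorem~\ref{thm:upper}. With probability
at least $1-\delta$,
\[
 \max_{T/2\le k\le T}\Delta(x_k)\le\frac{4\Delta_0}T+\frac{\sigma^2}\mu\cdot
 \begin{cases}
 \widetilde O\big(M^\vartheta(\kappa\tau/T)^{q\vartheta}\big)&\text{for (a)},\\
 \widetilde O\big((M\kappa\tau/T)^{\beta\vartheta}\big)&\text{for (b)},\\
 \widetilde O\big((\kappa\tau/T)^{\vartheta}\big)&\text{for (c)},
 \end{cases}
\]
where $\widetilde O$ hides only absolute constants and powers of $\log(T/\delta)$.
\end{corollary}

\begin{proof}
For $k\ge T/2$ we have $\lfloor k/H\rfloor\ge6\kappa\log T$. Also
$1/n_H=\widetilde O(\kappa\tau/T)$.
\end{proof}

\subsection{A matching lower bound}

An instance consists of an objective, a starting point, a chain with its initial law, and an
oracle. Let $\cP_q(d,\tau)$ be the set of instances on $\R^d$ that satisfy
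Assumptions~\ref{a:f}--\ref{a:q} with
\[
 L=\mu=\Delta_0=1,\qquad \sigma_p=5,\qquad M=4 .
\]

\begin{theorem}[Lower bound for every online rule]\label{thm:lower}
For $p\in(1,2]$ and $q\in[0,1)$ there are $c,n_0>0$, depending only on $p$ and $q$, with the
following property. Let $\tau\ge2$, let $T\ge n_0\tau$ be even, and let $d\ge T^{10}$. For every
online rule there is an instance in $\cP_q(d,\tau)$, with a convex quadratic objective, on which
\[
 \Pp\Big(\max_{T/2\le k\le T}\Delta(x_k)>c\,(\tau/T)^{\beta\vartheta}\Big)>\frac1{100}.
\]
If the rule is deterministic, $\beta$ can be replaced by $q$.
\end{theorem}

The proof is in Appendices~\ref{app:instances} and~\ref{app:lower}.

\begin{corollary}[Minimax rates]
In the setting of Theorem~\ref{thm:lower}, define the risk of a rule as the supremum over
$\cP_q(d,\tau)$ of the $0.99$-quantile of $\max_{T/2\le k\le T}\Delta(x_k)$. Up to powers of
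$\log T$, the least risk is $(\tau/T)^{\beta\vartheta}$ among online rules and
$(\tau/T)^{q\vartheta}$ among deterministic ones.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:lower} with Corollary~\ref{cor:upper}. If the conditions of
Theorem~\ref{thm:upper} fail, or if $q=0$ in the deterministic case, the claimed risk is constant
up to logarithms and $\Psi=0$ attains it.
\end{proof}

\begin{remark}[Lipschitz continuity on average does not help]\label{rem:avg}
Every instance in the proof of Theorem~\ref{thm:lower} also satisfies
\[
 \int W_1\big(\G(x,z,U),\G(y,z,U)\big)\,\pi(dz)\le3\|x-y\| .
\]
Hence the rates for $q=0$ remain optimal under this extra condition. It differs from the case
$q=1$ only in whether the supremum over $x,y$ is taken outside or inside the integral.
\end{remark}

\section{Allowing schedules and memory}

Now consider any randomized method that queries $x_0=0,x_1,\dots,x_{T-1}$ and returns any function
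$\widehat x$ of what it has seen. Put $w=\lfloor\tau/2\rfloor$ and $n=T/\tau$.

\begin{definition}[Responsive method]
A method is \emph{$(u,h)$-responsive} if the following hold for every run, every $k<T$ and every
coordinate $j$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If none of $G_0,\dots,G_{k-1}$ has a nonzero $j$-th entry, then $x_{k,j}=0$.
\item If those that do are exactly $w$ consecutive copies of $ue_j$, or of $-ue_j$, then
$x_{k,j}\ne0$ and $|x_{k,j}|\ge h$.
\end{enumerate}
\end{definition}

\begin{theorem}[Lower bound for responsive methods]\label{thm:memory}
For $p\in(1,2]$ and $c_0\in(0,1]$ there are $c,C>0$ with the following property. Let $q\in[0,1)$,
$T\ge\tau\ge2$, $d\ge CT^2$ and $u=n^{q/p}$. For every $(u,c_0u/n)$-responsive method there is an
instance in $\cP_q(d,\tau)$, with a stationary chain, on which
\[
 \Pp\big(\Delta(\widehat x)\ge c\,(\tau/T)^{q\vartheta}\big)\ge\tfrac13 .
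\]
When $q=0$ it is enough that the method be $(1,0)$-responsive.
\end{theorem}

The proof is in Appendix~\ref{app:memory}.

\begin{remark}[Examples]
With any positive stepsizes and clipping levels, the following are $(1,0)$-responsive: SGD with
norm or coordinatewise clipping, sign and normalized SGD, heavy-ball momentum, and Adam. In case
(ii), each of them moves coordinate $j$ at the first nonzero input and never moves it back.

Clipped SGD with stepsizes $\alpha_k$ and levels $\lambda_k$ is $(u,c_0u/n)$-responsive if
$\alpha_k\min\{\lambda_k,u\}\ge3c_0u/T$ for all $k<T$. This covers $\alpha_k=a/(k+K_0)$ and
$\lambda_k=((k+K_0)/\tau)^{1/p}$ with $1\le K_0\le T$.
\end{remark}

\section{Proof roadmap}

\paragraph{Upper bound: Theorem~\ref{thm:upper}.}
Lemma~\ref{lem:descent} reduces convergence to a bound on the accumulated gradient error over
intervals of length at most $H$. We compare each reply with the reply at the lagged point
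$x_{k-m}$. Lemma~\ref{lem:lag} handles the lagged terms. The cost of the comparison is measured by
an exposure $\chi_k\in[0,1]$, whose sums are bounded in Lemma~\ref{lem:exposure}. That lemma is the
source of the exponents $q$ and $\beta$.

\paragraph{Lower bound: Theorem~\ref{thm:lower}.}
Appendix~\ref{app:instances} builds a \emph{feedback instance}, whose outliers are triggered by
marks in the iterate, and a \emph{twin}, whose outliers are triggered by the chain.
Lemmas~\ref{lem:short}--\ref{lem:mark} show that an accurate rule leaves marks of a definite size
and frequency. Lemma~\ref{lem:couple} couples the two runs, so that success on the twin forces
failure on the feedback instance.

\paragraph{Responsive methods: Theorem~\ref{thm:memory}.}
Here the mark is guaranteed, so the same two instances produce identical transcripts with constant
probability.

\section{Conclusion}

The question raised in \cite{sca} has a sharp answer for rules that act on the current gradient
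alone. The block rate is available when the Lipschitz modulus of the oracle has a first moment. It
is lost by a polynomial factor under any lower moment, and randomization recovers only part of the
loss. Updating after every sample is harmless in itself, as method (c) shows. The loss arises when
the updated iterate is shown to the oracle before the chain has mixed.

Our lower bounds require a dimension that grows with $T$, and their oracles are not built as
gradients of sample losses. The optimal rates in fixed dimension, and for convex sample losses, are
not settled here. We also do not know whether Theorem~\ref{thm:lower} holds for every randomized
rule when only $x_T$ is judged.

\appendix

\section{Proof of Theorem~\ref{thm:upper}: upper bound}\label{app:upper}

\subsection{Descent and concentration tools}

\begin{lemma}[Descent from interval errors]\label{lem:descent}
Let $x_{k+1}=x_k-\alpha\widehat G_k$ with $\alpha=1/(4LH)$. Suppose that
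$\|\sum_{k\in I}(\widehat G_k-\nabla f(x_k))\|\le H\eps$ for every interval $I\subseteq[0,\nu)$ of
at most $H$ integers. Then, for all $k\le\nu$,
\[
 \Delta(x_k)\le4\big(1-\tfrac1{6\kappa}\big)^{\lfloor k/H\rfloor}\Delta_0+13\eps^2/\mu .
\]
\end{lemma}

\begin{proof}
Let $x=x_{jH}$ and $g=\nabla f(x)$, and let $D$ be the largest value of $\|x_k-x\|$ for
$jH\le k\le\min\{(j+1)H,\nu\}$. Then $D\le(\|g\|+LD+\eps)/(4L)$, so $LD\le(\|g\|+\eps)/3$.

If $(j+1)H\le\nu$, then $x_{(j+1)H}=x-(g+r)/(4L)$ with $\|r\|\le LD+\eps\le(\|g\|+4\eps)/3$.
Smoothness and the PL inequality give
\[
 \Delta(x_{(j+1)H})\le\Delta(x)-\frac{\|g\|^2-\|r\|^2}{8L}
 \le\Delta(x)-\frac{7\|g\|^2}{72L}+\frac{4\eps^2}{9L}
 \le\Big(1-\frac1{6\kappa}\Big)\Delta(x)+\frac{\eps^2}{2L}.
\]
Hence $\Delta(x_{jH})\le(1-\frac1{6\kappa})^j\Delta_0+3\eps^2/\mu$. For the intermediate indices,
smoothness and $\|g\|^2\le2L\Delta(x)$ give
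$\Delta(x_k)\le(\sqrt{\Delta(x)}+D\sqrt{L/2})^2\le4\Delta(x)+\eps^2/L$.
\end{proof}

We use two standard inequalities. Let $\E_{i-1}$ denote conditional expectation given the past.
For adapted $X_i\in[0,1]$, the bound $\E_{i-1}e^{X_i}\le\exp(2\E_{i-1}X_i)$ gives
\begin{equation}\label{eq:chernoff}
 \Pp\Big(\sum X_i>2\sum\E_{i-1}X_i+\ell\Big)\le e^{-\ell}.
\end{equation}
For martingale differences $D_i$ in a Hilbert space with $\|D_i\|\le b$, and for $V>0$,
\begin{equation}\label{eq:pinelis}
 \Pp\Big(\Big\|\sum D_i\Big\|>\sqrt{2V\ell}+\tfrac23b\ell,\ \
 \sum\E_{i-1}\|D_i\|^2\le V\Big)\le2e^{-\ell}.
\end{equation}
This is the Bernstein form of \cite[Theorem~3.4]{pinelis}, applied to the martingale stopped before
its predictable variation exceeds $V$.

For each of the three methods, $s\le1$ implies $n_H\ge1$ and $s\ge1/n_H$. Therefore
\begin{equation}\label{eq:small}
 m\le m\ell\le Hs,\qquad \sup_z\|P^m(z,\cdot)-\pi\|_{\rm TV}\le\frac1T\le s,\qquad
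 \rho:=\frac1{mn_Hs}=\frac\ell{Hs}\le1 .
\end{equation}
Let $\F_k$ be generated by $Z_0,\dots,Z_k$ and by $(U_j,\omega_j)_{j<k}$. From now on, an
\emph{interval} is a set of at most $H$ consecutive integers in $[0,T)$.

\begin{lemma}[Lag-blocking, after \cite{sca}]\label{lem:lag}
Let $I\subseteq[m,T)$ be an interval, let $Y_k$ be $\F_k$-measurable, and let $\bar s\ge s$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $Y_k\in[0,1]$ and $\E[Y_k\mid\F_{k-m}]\le2\bar s$, then $\sum_IY_k\le5H\bar s$, except
with probability $me^{-\ell}$.
\item If $\|Y_k\|\le1$ and $\E[\|Y_k\|^2\mid\F_{k-m}]\le2s$, then
$\|\sum_I(Y_k-\E[Y_k\mid\F_{k-m}])\|\le4Hs$, except with probability $2me^{-\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $I$ into residue classes modulo $m$, and apply \eqref{eq:chernoff} or \eqref{eq:pinelis} to
each class along the filtration sampled every $m$ steps. In (i) the bounds add up to at most
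$4H\bar s+m\ell$. In (ii), by Cauchy--Schwarz, they add up to at most
$2\sqrt{Hs\,m\ell}+\frac43m\ell$. Now use \eqref{eq:small}.
\end{proof}

\subsection{Bounding the exposure}

Define
\[
 c(x,z)=\E_U\clip(\G(x,z,U)),\qquad v(x,z)=\E_U\min\{1,\|\G(x,z,U)\|/\lambda\}^p .
\]
Then $\|c\|^2\le\lambda^2v$. If $\Delta(x)\le R$, then $\|\nabla f(x)\|\le\sqrt{2LR}\le\lambda$, and
Assumption~\ref{a:p} gives $\E\|\G(x,Z,U)\|^p\le\sigma^p$ for $Z\sim\pi$. Hence
\begin{equation}\label{eq:stat}
 \int v(x,\cdot)\,d\pi\le s,\qquad
 \Big\|\int c(x,\cdot)\,d\pi-\nabla f(x)\Big\|\le\sigma^p\lambda^{1-p}=\lambda s .
\end{equation}

Let $y_k$ be the point queried at time $k$, and put $c_k=c(y_k,Z_k)$ and $v_k=v(y_k,Z_k)$. Let
$\tilde c_k=c(x_{k-m},Z_k)$ and $\tilde v_k=v(x_{k-m},Z_k)$ if $k\ge m$ and $\Delta(x_{k-m})\le R$,
and let both be zero otherwise. The \emph{exposure} is
\[
 \chi_k=\min\{1,\Lambda(Z_k)\|y_k-x_{k-m}\|/\lambda\}\quad(k\ge m),\qquad \chi_k=1\quad(k<m).
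\]
Let $\nu$ be the first $k$ with $\Delta(x_k)>R$, capped at $T$. The map $\clip$ is $1$-Lipschitz and
bounded by $\lambda$. The map $G\mapsto\min\{1,\|G\|/\lambda\}^p$ is $(2/\lambda)$-Lipschitz and
bounded by $1$. So Assumption~\ref{a:q} gives
\begin{equation}\label{eq:compare}
 \|c_k-\tilde c_k\|\le2\lambda\chi_k,\qquad v_k\le\tilde v_k+2\chi_k\qquad(k<\nu).
\end{equation}

By \eqref{eq:small} and \eqref{eq:stat}, $\E[\tilde v_k\mid\F_{k-m}]\le2s$. Put
$\bar c_k=\E[\tilde c_k\mid\F_{k-m}]$, with $\bar c_k=0$ for $k<m$. Outside the exceptional events
of Lemma~\ref{lem:lag}, every interval $I$ satisfies
\begin{equation}\label{eq:lagged}
 \sum_I\tilde v_k\le5Hs,\qquad \Big\|\sum_I(\tilde c_k-\bar c_k)\Big\|\le4\lambda Hs .
\end{equation}
For each interval we will use Lemma~\ref{lem:lag}(i), \eqref{eq:chernoff} and \eqref{eq:pinelis} at
most once more each, always for variables defined without reference to $\nu$. There are at most
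$T^2$ intervals, so all exceptional events together have probability at most
$T^2(4m+3)e^{-\ell}\le\delta$. We work outside them.

\begin{lemma}[Exposure]\label{lem:exposure}
Let $X$ be the maximum of $\sum_I\chi_k$ over intervals $I\subseteq[0,\nu)$. Then $X\le8Hs$.
\end{lemma}

\begin{proof}
The indices $k<m$ contribute at most $m\le Hs$. For method (c) nothing else contributes. Write
$\Lambda_k=\Lambda(Z_k)/L$ and $I_+=I\cap[m,T)$.

For method (a), $\|x_k-x_{k-m}\|\le\alpha m\lambda$, so $\chi_k\le\min\{1,\Lambda_k/n_H\}$ on
$I_+$. Since $\min\{1,t\}\le t^q$, this bound has stationary mean at most $Mn_H^{-q}=s$.
Lemma~\ref{lem:lag}(i) gives $X\le6Hs$.

For method (b), step $i$ has length $B_i\alpha\lambda t_i^{p-1}/\rho\le B_i\lambda st_i^{p-1}/L$.
By subadditivity of $t\mapsto\min\{1,t\}$,
\[
 \sum_{k\in I_+}\chi_k\le\sum_{i\in I'}B_iW_i,\qquad
 W_i=\sum_{k\in I_+,\ i<k\le i+m}\min\{1,st_i^{p-1}\Lambda_k\}\in[0,m].
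\]
Here $I'=\bigcup_{k\in I_+}[k-m,k)$ is a union of at most two intervals. Set
\[
 t_*=s^{(1-q)/(p+q(p-1))},\qquad Q_k=\min\{1,st_*^{p-1}\Lambda_k\}.
\]
The choices of $t_*$ and $s$ give the identities
\begin{equation}\label{eq:ident}
 (st_*^{p-1})^q=st_*^{-p},\qquad m\rho\,t_*^{2-2p}=\frac{s^{-1/\beta}}{n_H}=\frac1{16M}.
\end{equation}
By the first identity, $Q_k$ has stationary mean at most $Mst_*^{-p}$. So Lemma~\ref{lem:lag}(i)
gives $t_*^p\sum_{I_+}Q_k\le5MHs$. Considering $t\ge t_*$ and $t<t_*$ separately, we find
\begin{equation}\label{eq:split}
 t^{2-p}\min\{1,st^{p-1}\Lambda_k\}\le t_*^{2-2p}\big(t^p+t_*^pQ_k\big)\qquad(0\le t\le1).
\end{equation}

Now condition on the entire path of the chain. This leaves the law of the pairs $(U_i,\omega_i)$
unchanged. Given the path and $\F_i$, the variable $t_i^p$ has mean $v_i$. Given also $U_i$, the
variable $W_i$ is determined and $B_i$ has mean $\rho t_i^{2-p}$. By \eqref{eq:ident} and
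\eqref{eq:split}, the conditional means of the terms $B_iW_i$ add up to at most
\[
 \frac1{16M}\Big(\sum_{I'}v_i+t_*^p\sum_{I_+}Q_k\Big).
\]
Applying \eqref{eq:chernoff} to $B_iW_i/m$ yields
\[
 \sum_I\chi_k\le m+m\ell+\frac18\sum_{I'}v_i+\frac58Hs .
\]
If $I\subseteq[0,\nu)$, then \eqref{eq:compare} and \eqref{eq:lagged} give
$\sum_{I'}v_i\le10Hs+4X$. Hence $X\le4Hs+X/2$.
\end{proof}

\subsection{Completion of the proof}

For all three methods, $\E[\widehat G_k\mid\F_k]=c_k$, $\|\widehat G_k\|\le\lambda/\rho$, and
$\E[\|\widehat G_k\|^2\mid\F_k]\le\lambda^2v_k/\rho$. Let $I\subseteq[0,\nu)$ be an interval. By
\eqref{eq:compare}, \eqref{eq:lagged} and Lemma~\ref{lem:exposure}, $\sum_Iv_k\le21Hs$. So
\eqref{eq:pinelis}, with $V=21\lambda^2Hs/\rho$ and $b=2\lambda/\rho$, gives
\begin{equation}\label{eq:mart}
 \Big\|\sum_I(\widehat G_k-c_k)\Big\|\le\big(\sqrt{42}+\tfrac43\big)\lambda Hs\le8\lambda Hs .
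\end{equation}
Put $g_k=\nabla f(x_k)$ for $k\ge0$ and $g_k=0$ for $k<0$, and write
\[
 \widehat G_k-g_k=(\widehat G_k-c_k)+(c_k-\tilde c_k)+(\tilde c_k-\bar c_k)
 +(\bar c_k-g_{k-m})+(g_{k-m}-g_k).
\]
In units of $\lambda Hs$, the sums of these five terms over $I$ have the following bounds.
\begin{itemize}[itemsep=0pt]
\item The first is at most $8$, by \eqref{eq:mart}.
\item The second is at most $16$, by \eqref{eq:compare} and Lemma~\ref{lem:exposure}.
\item The third is at most $4$, by \eqref{eq:lagged}.
\item The fourth is at most $3$, by \eqref{eq:small} and \eqref{eq:stat}.
\item The fifth is at most $2$, because it telescopes to at most $2m$ terms of norm at most
$\lambda$.
\end{itemize}
Thus Lemma~\ref{lem:descent} applies with $\eps=33\lambda s=33\sigma s^{(p-1)/p}$. Since
$13\cdot33^2\le15000$, the claimed bound holds for all $k\le\nu$. In particular
$\Delta(x_\nu)\le4\Delta_0+4=R$, so $\nu=T$. \qed

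\section{The feedback instance and its twin}\label{app:instances}

\paragraph{A coin with prescribed mean.}
For $u\ge1$ and $y\in\R$, let $[y]$ be the projection of $y$ onto $[-u^{1-p}/2,u^{1-p}/2]$. Let
$C_u(y)=y-[y]+Y$, where $Y=\pm u$ with probabilities $\frac12(u^{-p}\pm[y]/u)$ and $Y=0$ otherwise.
Then $\E C_u(y)=y$ and $\|C_u(y)\|_{L^p}\le1+|y|$. The law is stochastically increasing in $y$, so
$W_1(C_u(y),C_u(y'))=|y-y'|$. If $y$ and $y'$ lie in the projection interval, both coins take values
in $\{0,\pm u\}$, and their total-variation distance is $|y-y'|/(2u)$.

\paragraph{The chain.}
Fix a signal coordinate $i$, a set $\J$ of other coordinates, and parameters $u\ge1$, $h>0$ and
$a,\gamma\in(0,1]$. For the rest of the paper,
\[
 \lambda=\gamma^{-1/p},\qquad \theta=\lambda\gamma=\lambda^{1-p},\qquad w=\lfloor\tau/2\rfloor\ge\tau/3 .
\]
A state consists of a \emph{key} $(A,J,\varsigma)$ and an \emph{age} $t\in\{0,\dots,w\}$. With
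probability $1/\tau$ the chain refreshes. It then sets $t=0$ and independently draws
$A\sim{\rm Bernoulli}(a)$, a uniform $J\in\J$ and a uniform sign $\varsigma$. Otherwise it keeps the
key and replaces $t$ by $\min\{t+1,w\}$.

States with $A=1$ are \emph{write states} if $t<w$ and \emph{read states} if $t=w$. Under $\pi$ the
key and the age are independent, and
\[
 \pi_w:=\pi(t=w)=(1-1/\tau)^w\ge\tfrac12 .
\]
A refresh erases the past, so
\begin{equation}\label{eq:doeblin}
 \sup_z\|P^k(z,\cdot)-\pi\|_{\rm TV}\le(1-1/\tau)^k\le2^{-\lfloor k/\tau\rfloor}.
\end{equation}
This remains true if we append a register to the state and reset it to zero at each refresh.

\paragraph{The oracle.}
Let $\xi(x,z)\in[-1,1]$ vanish outside read states, and put $c_\pi=2/(1-\pi(\text{write}))\le4$. In a
write state the oracle returns $\varsigma ue_J$. In every other state it tosses a fair coin.
\begin{itemize}[itemsep=0pt]
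\item On heads it returns $C_1(c_\pi x_i)e_i$.
\item On tails it returns the \emph{outlier} $-\lambda\operatorname{sign}(\xi)e_i$ with probability
$|\xi|$, and $0$ otherwise.
\end{itemize}
Its stationary mean is $\big(x_i-\frac\lambda2\int\xi\,d\pi\big)e_i$.

The \emph{feedback instance} has $f(x)=x_i^2/2$ and, in read states,
\[
 \xi(x,z)=\zeta(x)\big(\phi(x_J)-\Phi(x)\big),
\]
where
\[
 \phi(y)=\min\Big\{1,\frac{|y|}h\Big\},\qquad
 \Phi(x)=\frac1{|\J|}\sum_{j\in\J}\phi(x_j),\qquad
 \zeta(x)=\min\Big\{1,\Big(2-\frac{2\Phi(x)}\gamma\Big)_+\Big\}.
\]
A \emph{twin} has $f(x)=(x_i-\theta)^2/2$ and a function $\xi\in[0,1]$ that depends only on the
state and satisfies $\int\xi\,d\pi=2\gamma$.

\begin{lemma}[The instances are admissible]\label{lem:valid}
Suppose that
\begin{equation}\label{eq:valid}
 a\le\min\{u^{-p},(h/\lambda)^q\},\qquad |\J|\ge4/\gamma^2,\qquad \theta\le\tfrac12 .
\end{equation}
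Then the feedback instance and every twin belong to $\cP_q(d,\tau)$, for any initial law and any
$x_0$ with $\Delta(x_0)\le1$. For $q=0$ this also holds with $\phi(y)=\1\{y\ne0\}$.
\end{lemma}

\begin{proof}
Assumption~\ref{a:f} is immediate, and Assumption~\ref{a:z} follows from \eqref{eq:doeblin}. In the
feedback instance, $\int\xi\,d\pi=0$ and $\int|\xi|\,d\pi\le2\zeta\Phi\le2\gamma$. So both oracles are
unbiased, and in both an outlier has stationary probability at most $\gamma$.

The write replies, the coin and the outliers have $L^p$ norms at most $1$, $1+4|x_i|$ and $1$.
Since $|x_i|\le\|\nabla f(x)\|+\frac12$, the noise has $L^p$ norm at most $5+5\|\nabla f(x)\|$. This
is Assumption~\ref{a:p}.

It remains to check Assumption~\ref{a:q} for $q>0$. A twin has $\Lambda\le2$. In the feedback
instance, $\Phi$ has Lipschitz constant at most $1/(h\sqrt{|\J|})\le\gamma/(2h)$. Hence $\zeta$ is
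$(1/h)$-Lipschitz and $\xi(\cdot,z)$ is $(3/h)$-Lipschitz. The tails replies for two values
$\xi,\xi'$ are at $W_1$ distance $\lambda|\xi-\xi'|$. So we may take
$\Lambda=2+\frac{3\lambda}{2h}\1\{\text{read}\}$, and
$\int\Lambda^q\,d\pi\le2+\frac32a(\lambda/h)^q\le4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}: lower bound for online rules}\label{app:lower}

Put $N=T/2$, $n=T/\tau$ and $\delta=1/100$. Call $\Psi$ \emph{$\eps$-accurate} if
\[
 \Pp\big(\Delta(x_k)\le\eps^2/2\ \text{ for all }N\le k\le2N\big)\ge1-\delta
\]
on every instance of $\cP_q(d,\tau)$ with a convex quadratic objective. A step is \emph{long} if
its norm exceeds $2\eps$. Let $\bPsi=\Psi\,\1\{\|\Psi\|\le2\eps\}$.

\subsection{What accuracy forces on a rule}

In this subsection $\Psi$ is $\eps$-accurate, and the test instances use a chain with one state.

\begin{lemma}[Long steps are rare]\label{lem:short}
For every $v\in\R^d$, \ $\Pp(\|\Psi(v,\omega)\|>2\eps)\le8\delta\max\{1,\|v\|^p\}/N$.
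\end{lemma}

\begin{proof}
Let $r=1/(4\max\{1,\|v\|^p\})$, $f(x)=\|x\|^2/2$ and $x_0=0$. Let the oracle return $v$ and $-v$ with
probability $r$ each, and $x/(1-2r)$ otherwise. It is unbiased, its noise has $L^p$ norm at most
$1+3\|x\|$, and $\Lambda=1$. So the instance is admissible.

On the success event, none of the last $N$ steps is long. Let $b=\Pp(\|\Psi(v,\omega)\|>2\eps)$. At
each step, independently, the oracle takes its first branch and the rule makes a long step with
probability $rb$. Hence $(1-rb)^N\ge1-\delta$, which gives $Nrb\le2\delta$.
\end{proof}

\begin{lemma}[The response has a drift]\label{lem:drift}
Let $u\ge1$ satisfy $u^{1-p}\ge400\eps$, and put $C_0=14000$. For every coordinate $j$ there is a
sign $\varsigma$ such that $Y=\bPsi(\varsigma ue_j,\omega)_j$ satisfies
\[
 |\E Y|\ge\frac u{100N},\qquad \E Y^2\le C_0\,\eps^2u^{p-1}|\E Y| .
\]
\end{lemma}

\begin{proof}
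Take $f(x)=x_j^2/2$, the oracle $C_u(x_j)e_j$ and $x_0=100\eps e_j$. The properties of the coin
make this instance admissible. The coordinate $y_k=x_{k,j}$ is a homogeneous Markov chain. So is its
\emph{truncated} version, driven by $\bPsi$. While $|y_k|\le200\eps$, the reply lies in
$\{0,\pm ue_j\}$, and by Lemma~\ref{lem:short} each step is long with probability at most
$16\delta/N$. Within this range, the two chains can therefore be coupled for $N$ steps with failure
probability at most $16\delta$.

Let $Y_\pm=\bPsi(\pm ue_j,\omega)_j$ and $g=(\E Y_+-\E Y_-)/(2u)$. Let $b$ and $V$ be the mean and
second moment of the truncated decrement $y_k-y_{k+1}$ at $y_k=0$. At any $|y|\le200\eps$, the
decrement has mean $b+gy$ and second moment in $[V/2,3V/2]$. Also $\E Y_\pm^2\le2u^pV$.

\emph{Staying near the minimizer.} By accuracy and the Markov property at time $N$, there is a
point from which the chain stays in $[-\eps,\eps]$ for $N$ steps with probability at least
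$1-\delta$. Start the truncated chain there, and let $\nu$ be its exit time from $[-\eps,\eps]$,
capped at $N$. Then $\E\nu\ge(1-17\delta)N\ge N/2$ and $|y_\nu|\le3\eps$. Optional stopping for $y_k$
and for $y_k^2$ gives
\[
 |b|\,\E\nu\le4\eps+|g|\eps\,\E\nu,\qquad
 \tfrac12V\,\E\nu\le9\eps^2+2\eps(|b|+|g|\eps)\,\E\nu .
\]
Therefore
\begin{equation}\label{eq:bV}
 |b|\le\eps\big(8/N+|g|\big),\qquad V\le\eps^2\big(68/N+8|g|\big).
\end{equation}

\emph{Reaching the minimizer.} Suppose that $|g|<1/(100N)$. Start the truncated chain at $100\eps$,
and stop it when it leaves $(\eps,200\eps)$ or at time $N$. By \eqref{eq:bV}, its accumulated drift
is at most $11\eps$ in absolute value, and its martingale part has variance at most $104\eps^2$. It
therefore leaves with probability at most $104/88^2<0.02$. So the untruncated chain has $y_N>\eps$
with probability at least $0.98-16\delta>\delta$. This contradicts accuracy.

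Hence $|g|\ge1/(100N)$, and \eqref{eq:bV} gives $V\le6808\,\eps^2|g|$. Choose the sign for which
$|\E Y|\ge u|g|$. Then $\E Y^2\le2u^pV\le C_0\eps^2u^{p-1}|\E Y|$.
\end{proof}

\begin{lemma}[The response leaves a mark]\label{lem:mark}
Let $S$ be the sum of $w$ independent copies of the variable $Y$ from Lemma~\ref{lem:drift}. If
$h\ge C_0\eps^2u^{p-1}$, or if $\Psi$ is deterministic, then
\[
 \E\phi(S)\ge\frac13\min\Big\{1,\frac u{150nh}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\bar S=\E|S|\ge w|\E Y|\ge u/(150n)$. In both cases $\operatorname{Var}S\le h\bar S$, so
$\E S^2\le\bar S^2+h\bar S$. Pointwise, $S^2\le\phi(S)(h|S|+S^2)$. Cauchy--Schwarz gives
$\bar S^2\le\E\phi(S)\,(2h\bar S+\bar S^2)$, that is, $\E\phi(S)\ge\bar S/(\bar S+2h)$.
\end{proof}

\subsection{Coupling the two instances}

\begin{lemma}[Imitation]\label{lem:couple}
Let $d\ge T^{10}$, with $T$ larger than an absolute constant. Put $\eps=\theta/4$, and suppose that
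\begin{enumerate}[label=\rm(P\arabic*),itemsep=1pt]
\item $u\ge1$ and $(\lambda/u)^{p-1}\ge100$;
\item $h\ge C_0\eps^2u^{p-1}$, or $\Psi$ is deterministic;
\item $24\gamma\max\{1,150nh/u\}\le\min\{u^{-p},(h/\lambda)^q\}$;
\item $\gamma\ge2/n$ and $h\ge1/(150T)$.
\end{enumerate}
Then $\Psi$ is not $\eps$-accurate.
\end{lemma}

\begin{proof}
Suppose that it is. By (P1), $u^{1-p}\ge400\eps$, $\eps\le1/400$ and $u\le\lambda$. By (P4),
$\tau\lambda^p\le N$, $\gamma\ge4/T$ and $\eps\ge\gamma/4\ge1/T$.

\smallskip\noindent\emph{Step 1: choice of coordinates.}
Call $j$ \emph{heavy for $v$} if $\E|\bPsi(v,\omega)_j|>d^{-1/2}$. Since
$\E\|\bPsi(v,\omega)\|^2\le4\eps^2\le1/100$, each $v$ has at most $d/100$ heavy coordinates. By
counting pairs, some coordinate $i$ is heavy for $ue_j$ or $-ue_j$ for at most $d/50$ indices $j$.
Take this $i$ as the signal coordinate. Discard those indices $j$, the index $i$, and all
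coordinates that are heavy for a vector in
\[
 \mathcal V=\{0,\ e_i,\ -e_i,\ -\lambda e_i\}.
\]
Let $\J$ be the remaining set. Then $|\J|\ge d/2$.

\smallskip\noindent\emph{Step 2: the twin.}
Append a register $S$ to the state. It is reset to zero at each refresh. When the chain leaves a
write state without refreshing, an independent copy of $\bPsi(\varsigma ue_J,\omega)_J$ is added to
$S$. Otherwise $S$ is unchanged. Put $\xi=\phi(S)$ in read states.

Let $r$ be the stationary mean of $\phi(S)$ conditional on a read state; it does not depend on $a$.
The sign from Lemma~\ref{lem:drift} is drawn with probability $1/2$, so Lemma~\ref{lem:mark} gives
$r\ge\frac16\min\{1,u/(150nh)\}$. Choose $a=2\gamma/(\pi_wr)\le4\gamma/r$. Then
$\int\xi\,d\pi=2\gamma$, and (P3) gives the first condition in \eqref{eq:valid}. The other two follow
from $|\J|\ge d/2$ and $\theta\le1/100$. So both instances are admissible.

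In a run on the twin, the signal coordinate $y_k$ and the state $Z_k$ together form a homogeneous
Markov chain. By accuracy and the Markov property at time $N$, there is a starting pair
$(y^\circ,z^\circ)$ from which
\begin{equation}\label{eq:stay}
 \Pp\big(|y_k-\theta|\le\eps\ \text{ for all }0\le k\le N\big)\ge1-\delta .
\end{equation}
Let $J^\circ$ and $S^\circ$ be the coordinate and the register in $z^\circ$. Start the twin from
$(y^\circ,z^\circ)$. Start the feedback instance from the key and age in $z^\circ$, and from the point
$x_0=y^\circ e_i-S^\circ e_{J^\circ}$. Its initial gap is at most $(5\eps)^2/2\le1$.

\smallskip\noindent\emph{Step 3: the coupling.}
The two runs share their keys and ages. Let $G_k$ be the twin's reply, and let $\omega_k,\omega'_k$
be fresh independent seeds. At a write step, the twin's iterate uses $\omega'_k$ and its register
uses $\omega_k$. At every other step, its iterate uses $\omega_k$. The register and the iterate never
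share a seed, so the twin has its correct law. Define
\[
 \tilde x_0=x_0,\qquad \tilde x_{k+1}=\tilde x_k-\bPsi(G_k,\omega_k).
\]
The feedback run always uses $\omega_k$. Given the past, we draw its reply from a maximal coupling
with $G_k$. Its chain has no register, so this run also has its correct law. It equals $\tilde x_k$
until a step is long or the two replies differ.

Let $\nu$ be the first $k$ with $|y_k-\theta|>\eps$, capped at $N$. For $k<\nu$ we have
$|y_k|\le1/80$, so every reply $G_k$ outside write states lies in $\mathcal V$.

\smallskip\noindent\emph{Step 4: long steps.}
By \eqref{eq:doeblin}, the first $N$ steps of the twin contain on average at most $Na+\tau$ write
steps and at most $N\gamma+\tau$ outliers. Thus
\[
 \E\sum_{k<\nu}\max\{1,\|G_k\|^p\}\le N+(Na+\tau)u^p+(N\gamma+\tau)\lambda^p\le5N .
\]
By Lemma~\ref{lem:short}, the probability that $\Psi(G_k,\omega_k)$ or $\Psi(G_k,\omega'_k)$ is long
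for some $k<\nu$ is at most $80\delta$.

\smallskip\noindent\emph{Step 5: the replies agree.}
Up to the first long step, $|\tilde x_{k,i}-y_k|\le E_1$, where
\[
 E_1=\sum_{l<N,\ \text{write}}\big(|\bPsi(G_l,\omega_l)_i|+|\bPsi(G_l,\omega'_l)_i|\big).
\]
By Step 1, $\E E_1\le2Nd^{-1/2}\le T^{-4}$. Next, $\|\tilde x_k-x_0\|\le2\eps N$ for $k\le N$, so
\[
 \Phi(\tilde x_k)\le\frac1{|\J|}+\frac{2\eps N}{h\sqrt{|\J|}}\le T^{-3}\le\frac\gamma2 .
\]
In particular $\zeta(\tilde x_k)=1$.

Let $J_k$ and $S_k$ be the coordinate and the register at time $k$, and consider
$\tilde x_{k,J_k}+S_k$. This quantity is zero at time $0$, and equals $\tilde x_{l,J_l}$ at a refresh
time $l$. Between refreshes it is unchanged by write steps, and it changes by
$-\bPsi(G_l,\omega_l)_{J_l}$ at any other step $l$. Since $\phi$ is even and subadditive, for $k<\nu$
we get
\[
 |\phi(\tilde x_{k,J_k})-\phi(S_k)|\le E_2:=
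 \sum_{1\le l<N,\ \text{refresh}}\phi(\tilde x_{l,J_l})
 +\frac1h\sum_{l<\nu,\ \text{not write}}|\bPsi(G_l,\omega_l)_{J_l}| .
\]
A refreshed coordinate $J_l$ is uniform on $\J$ and independent of $\tilde x_l$. So each term in the
first sum has conditional mean $\Phi(\tilde x_l)$. In the second sum, $G_l\in\mathcal V$ and $J_l$ is
not heavy for $G_l$. Hence $\E E_2\le NT^{-3}+N/(h\sqrt d)=O(T^{-2})$.

If $|y|\le1/80$, then $C_1(c_\pi y)$ and $C_1(c_\pi y')$ are within total-variation distance
$10|y-y'|$ for every $y'$. Indeed, either $|y-y'|\ge1/10$, or both arguments lie in
$[-\frac12,\frac12]$. The tails replies for $\xi$ and $\xi'$ are within total-variation distance
$|\xi-\xi'|$. So at a step $k<\nu$ with no earlier failure of the coupling, the conditional
probability that the replies differ is at most $10E_1+E_2+T^{-3}$. Taking expectations and summing
over $k$ gives $O(1/T)$. Finally, $\Pp(E_1>\eps)\le T^{-3}$.

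\smallskip\noindent\emph{Step 6: contradiction.}
Combine \eqref{eq:stay} with Steps 4 and 5. With probability at least $1-81\delta-O(1/T)>\delta$,
the feedback run satisfies
\[
 x_{N,i}=\tilde x_{N,i}\ge y_N-\eps\ge\theta-2\eps=2\eps .
\]
Then $\Delta(x_N)\ge2\eps^2$, which contradicts accuracy.
\end{proof}

\subsection{Completion of the lower-bound proof}

Since $\eps^2/2=\gamma^\vartheta/32$, it suffices to satisfy (P1)--(P4) for $n\ge n_0(p,q)$, with
$\gamma$ of order $n^{-\beta}$ in general and of order $n^{-q}$ for deterministic rules.

\paragraph{Randomized rules.}
Take
\[
 \gamma=(3600\,C_0n)^{-\beta},\qquad u=\lambda^{\frac{q(2p-1)}{p+q(p-1)}},\qquad
 h=C_0\lambda^{2-2p}u^{p-1}.
\]
Because $q<1$, the exponent in $u$ lies in $[0,1)$. So $\lambda/u\to\infty$ as $n\to\infty$, and (P1)
holds. Condition (P2) holds because $\eps=\lambda^{1-p}/4$. Direct computation gives
\[
 (\lambda^{1-2p}u^{p-1})^q=u^{-p},\qquad \lambda^{3p-2}u^{2-2p}=\lambda^{p/\beta}=3600\,C_0n .
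\]
By the first identity, the right side of (P3) equals $u^{-p}$. By the second,
$24\gamma\cdot150nh/u=u^{-p}$. Also $24\gamma\le u^{-p}$ for large $n$. This proves (P3). Finally,
$\beta<1$ gives $\gamma\ge2/n$ for large $n$, and $h\ge\lambda^{2-2p}\ge\gamma$. This proves (P4).

\paragraph{Deterministic rules.}
Take
\[
 u=n^{q/p},\qquad h=\frac u{150n},\qquad \lambda=Ku,\qquad K=3600^{1/(p-1)},
\]
so that $\gamma=K^{-p}n^{-q}$. Conditions (P1) and (P2) are immediate. For (P3),
\[
 24\gamma=\frac{n^{-q}}{150K}\le\min\{n^{-q},(150Kn)^{-q}\}.
\]
Condition (P4) holds for large $n$ because $q<1$. This proves Theorem~\ref{thm:lower}. \qed

\paragraph{Verification of Remark~\ref{rem:avg}.}
The test instances and the twin have $\Lambda\le2$. In the feedback instance, averaging over $J$ and
using Cauchy--Schwarz gives
\[
 \int|\xi(x,z)-\xi(y,z)|\,\pi(dz)\le\frac{2/\gamma+2}{h\sqrt{|\J|}}\,\|x-y\| .
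\]
Since $\lambda\le1/\gamma\le T$ and $1/h\le150T$, the outliers contribute $O(T^{-2})\|x-y\|$ to the
averaged distance. The coin contributes at most $2\|x-y\|$.

\section{Proof of Theorem~\ref{thm:memory}: responsive methods}\label{app:memory}

Use the construction of Appendix~\ref{app:instances} with $i=1$, $\J=\{2,\dots,d\}$ and
\[
 h=\frac{c_0u}n,\qquad \lambda=Ku,\qquad K=(24/c_0)^{1/(p-1)},\qquad \gamma=\lambda^{-p},\qquad
 a=\frac{2\gamma}{\pi_w}.
\]
When $q=0$, use $\phi(y)=\1\{y\ne0\}$. Let the twin have $\xi=1$ in all read states. Then
\[
 a\le4\gamma=\frac{c_0}{6K}\,n^{-q}\le\min\Big\{\frac16,\ u^{-p},\ (h/\lambda)^q\Big\},\qquad
 \theta\le\frac1{24}.
\]
Since $1/\gamma\le K^pT$, a large enough $C$ ensures that $|\J|\ge\max\{4/\gamma^2,\ 2T/\gamma,\ 12T^2\}$.
By Lemma~\ref{lem:valid}, both instances are admissible.

Run the method on both instances with the same stationary chain and the same internal randomness,
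and couple the replies maximally. Except with probability $a+T^2/|\J|$, the initial key has $A=0$
and all keys drawn before time $T$ have distinct coordinates.

Consider a step up to which neither exception has occurred and the transcripts agree. Outside read
states, the two replies have the same law. In a read state, coordinate $J$ has received exactly $w$
consecutive copies of $\varsigma ue_J$ and no other nonzero input. Property (ii) then gives
$\phi(x_{k,J})=1$. Property (i) gives $\Phi(x_k)\le T/|\J|\le\gamma/2$. So the feedback instance has
$\xi=1-\Phi(x_k)$, and the replies differ with probability at most $T/|\J|$.

The two transcripts, and hence the two outputs, therefore coincide with probability at least
$1-a-2T^2/|\J|\ge2/3$. A common output has its first coordinate at distance at least $\theta/2$ from
$0$ or from $\theta$. So on one of the two instances, with probability at least $1/3$,
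\[
 \Delta(\widehat x)\ge\frac{\theta^2}8=\frac{K^{-2(p-1)}}8\,n^{-q\vartheta}.
\]
This proves the theorem. \qed

\end{document}
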